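# Eigenvalue clusters and the number of PLS components: a converse theorem and a sharp power law

Claude

*Autonomous unpublished manuscript*

## Summary

Partial least squares (PLS) regression is known to approach ordinary least squares (OLS) after a few components when the eigenvalues of the regressor covariance matrix form a few sufficiently tight clusters. This work proves a converse, for a scalar response, a fixed design of full column rank and exact arithmetic. Let $L_\varepsilon$ be the number of components needed to reduce the relative Mahalanobis distance between the two estimators to $\varepsilon\le 1/2$ for every response. We define a number of clusters $k_\varepsilon$, computed in one pass over the sorted eigenvalues, and show that $L_\varepsilon\le k_\varepsilon\le c\,L_\varepsilon^3$ for every spectrum, with an absolute constant $c$. The best exponent lies between 2 and 3. We also show that raising each ratio of consecutive eigenvalues to a power of at most $p$, where $p>1$, increases the number of components to at most $c_pL_\varepsilon^p$. This exponent is optimal. Both results follow from a new inequality for equilibrium measures. Under Gaussian noise, a corresponding lower bound holds with high probability for every vector of regression coefficients.

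## 1 Introduction

Partial least squares is a standard method for regression with many correlated variables, especially in chemometrics (Wold et al., 1984; Frank & Friedman, 1993). For a scalar response, the estimator with $L$ components is the least squares estimator restricted to a Krylov subspace of order $L$ (Helland, 1988). It is also the $L$-th conjugate gradient iterate for the normal equations. Much of its appeal is that a small $L$ often reproduces the OLS fit almost exactly.

Del Val, Berrendero and Suárez (2023) asked which eigenvalue distributions have this property. They bounded the distance between the PLS and OLS estimators by a quantity $C_L$ built from the moments of the eigenvalues. From the cases $L=1,2$ and from experiments, they concluded that PLS is most effective when the eigenvalues lie in a few tight clusters away from zero. Two questions remain. Is clustering the only mechanism that makes PLS converge quickly? And how much can the number of components grow when the eigenvalues are spread apart?

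The literature on conjugate gradients gives partial answers. Products of polynomials, one for each cluster or outlier, yield upper bounds (Jennings, 1977; Axelsson & Lindskog, 1986). The worst-case error has an exact expression in terms of an extremal subset of the eigenvalues, which must itself be found (Greenbaum, 1979). Potential theory gives the asymptotic rate for a fixed union of intervals (Widom, 1969; Driscoll et al., 1998), and for well separated spectra with a limiting distribution (Beckermann & Kuijlaars, 2001). Examples show that the positions of the clusters matter as much as their number (Carson et al., 2024). Lower bounds are known for classes of spectra described by a condition number and a number of outliers (Dereziński et al., 2026). Amsel et al. (2026, Section 2.4) list the search for natural characterizations in terms of the eigenvalue distribution as an open direction. To our knowledge, no bound of cluster type has been shown to be necessary for every spectrum.

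We give such a bound. Divide the sorted eigenvalues into consecutive groups, and let $\ell_m$ and $r_m$ be the smallest and largest elements of group $m$. Let $k_\varepsilon$ be the least number of groups for which

$$
\prod_{i=1}^m\Big(\frac{r_m}{\ell_i}-1\Big)\le\varepsilon\qquad\text{for every } m. \tag{1}
$$

The last factor is the relative width of group $m$. The other factors make the condition stricter when there are groups much closer to zero. Let $L_\varepsilon$ be the number of components that guarantees relative distance at most $\varepsilon$ for every response. Our first result is that, for every spectrum and every $\varepsilon\le1/2$,

$$
L_\varepsilon\le k_\varepsilon\le c\,L_\varepsilon^3 .
$$

The first inequality is the classical product construction. The second is the converse. Its constant does not depend on the dimension, the condition number or $\varepsilon$.

Our second result compares two spectra. Stretching the gaps between log-eigenvalues by a factor of at most $p>1$ turns $L_\varepsilon$ into at most $c_pL_\varepsilon^p$. This is familiar when the eigenvalues fill an interval, since $L_\varepsilon$ is then of the order of the square root of the condition number. We prove it for every arrangement of clusters and outliers.

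The main tool is an inequality between the equilibrium measures of a set and of its image under $t\mapsto t^p$. It resembles the distortion theorem of Hersch and Pfluger (1952) for quasiconformal maps of the disc, but it holds with constant one for any number of intervals. To pass from measures to polynomials we use the bounds of Christiansen, Simon and Zinchenko (2017, 2023).

Section 2 recalls the polynomial formulation of PLS. Section 3 studies eigenvalue ratios, and Section 4 proves the converse theorem. Section 5 gives examples that test the exponents, and Section 6 concludes. The longer auxiliary proofs are in the Appendix.

## 2 Partial least squares regression and polynomial approximation

Let $\mathbf X\in\mathbb R^{N\times D}$ have rank $D$, and let $\mathbf y\in\mathbb R^N$. The matrix $\boldsymbol\Sigma=\mathbf X^\top\mathbf X$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_D$. Write $\Lambda$ for the set of these eigenvalues, $M$ for its cardinality and $\kappa=\lambda_D/\lambda_1$. For a set $E\subset(0,\infty)$, put $E^p=\{t^p:t\in E\}$.

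The estimator $\hat{\boldsymbol\beta}^{(L)}_{\rm PLS}$ minimizes $\|\mathbf y-\mathbf X\boldsymbol\beta\|$ over the span of $\boldsymbol\Sigma^j\mathbf X^\top\mathbf y$, $0\le j<L$. Set

$$
d_L=\big\|\mathbf X\big(\hat{\boldsymbol\beta}^{(L)}_{\rm PLS}-\hat{\boldsymbol\beta}_{\rm OLS}\big)\big\|,\qquad\text{so that}\qquad d_0=\|\mathbf X\hat{\boldsymbol\beta}_{\rm OLS}\|.
$$

If the noise variance is $\sigma^2$, then $d_L/\sigma$ is the Mahalanobis distance between the two estimators with respect to the covariance matrix of OLS.

Let $\xi_d$ be the coordinates of $\hat{\boldsymbol\beta}_{\rm OLS}$ in an orthonormal eigenbasis, and let $z_d=\sqrt{\lambda_d}\,\xi_d$. As $\mathbf y$ varies, $\mathbf z$ takes every value in $\mathbb R^D$. Let $\Omega_L$ be the set of real polynomials of degree at most $L$ with $Q(0)=1$. Then (Blazère et al., 2014; del Val et al., 2023)

$$
d_L^2=\min_{Q\in\Omega_L}\sum_{d=1}^D z_d^2\,Q(\lambda_d)^2 . \tag{2}
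$$

**Definition 1.** For a compact set $E\subset(0,\infty)$ and $0<\varepsilon<1$, let

$$
e_L(E)=\min_{Q\in\Omega_L}\max_{t\in E}|Q(t)|,\qquad L_\varepsilon(E)=\min\{L:e_L(E)\le\varepsilon\}.
$$

The following result is due to Greenbaum (1979). We include the proof because it is used again below.

**Proposition 1.** *The maximum of $d_L/d_0$ over responses with $d_0>0$ is $e_L(\Lambda)$. If $L<M$, there are points $t_0<\dots<t_L$ in $\Lambda$ such that*

$$
\frac1{e_L(\Lambda)}=\sum_{i=0}^L|\alpha_i|,\qquad \alpha_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}. \tag{3}
$$

*Proof.* By (2), $d_L\le e_L(\Lambda)d_0$, and both sides vanish if $L\ge M$. Let $L<M$. By the alternation theorem, the optimal polynomial takes the values $\pm e_L(\Lambda)$ alternately at $L+1$ points $t_i\in\Lambda$. Lagrange interpolation gives $1=\sum_i\alpha_iQ(t_i)$ for all $Q\in\Omega_L$. The signs of the $\alpha_i$ alternate, which proves (3).

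Let $z_{(i)}$ be a coordinate with eigenvalue $t_i$. The Cauchy–Schwarz inequality gives

$$
d_L^2\ge\Big(\sum_{i=0}^L\alpha_i^2/z_{(i)}^2\Big)^{-1}. \tag{4}
$$

Taking $z_{(i)}^2=|\alpha_i|$ and all other coordinates zero yields $d_L\ge e_L(\Lambda)d_0$. ∎

Thus $L_\varepsilon(\Lambda)$ is the least number of components for which $d_L\le\varepsilon d_0$ for every response. The moment bound of del Val et al. is $C_L=\min_{Q\in\Omega_L}\sum_dQ(\lambda_d)^2$. Hence $e_L(\Lambda)^2\le C_L\le D\,e_L(\Lambda)^2$.

A special response may need far fewer than $L_\varepsilon(\Lambda)$ components. Gaussian noise limits this possibility.

**Proposition 2.** *Let $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, with $\boldsymbol\beta$ arbitrary and $\sigma>0$, and let $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, we have $d_L/\sigma>\delta\varepsilon$ for all $L<L_\varepsilon(\Lambda)$.*

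*Proof.* Since $d_L$ is nonincreasing, it suffices to take $L=L_\varepsilon(\Lambda)-1$. The variables $z_d/\sigma$ are independent normal variables with variance one. Their squares therefore dominate stochastically those of independent standard normal variables $Z_d$.

Let $Z$ be standard normal. The Laplace transform of $\alpha^2/Z^2$ is $\exp(-|\alpha|\sqrt{2s})$, so $\sum_i\alpha_i^2/Z_i^2$ has the law of $(\sum_i|\alpha_i|)^2/Z^2$. By (3) and (4), $d_L/\sigma$ dominates $e_L(\Lambda)|Z|$ stochastically. Finally, $e_L(\Lambda)>\varepsilon$ and $\Pr(|Z|\le\delta)\le\delta$. ∎

## 3 Relation between the number of components and the eigenvalue ratios

Bringing the eigenvalues closer together on a logarithmic scale never moves PLS away from OLS. The proof moves the zeros of the polynomial along with the eigenvalues. This elementary idea is also used for spectral preconditioners (Diouane et al., 2024).

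**Proposition 3.** *Let $0<\lambda_1'\le\dots\le\lambda_D'$ satisfy $\lambda'_{d+1}/\lambda'_d\le\lambda_{d+1}/\lambda_d$ for all $d<D$. For every $\mathbf z$ and $L$, the minimum in (2) does not increase when each $\lambda_d$ is replaced by $\lambda_d'$. In particular, $L_\varepsilon(\Lambda')\le L_\varepsilon(\Lambda)$.*

*Proof.* For $t>0$ and complex $\zeta$, we have $|1-t\zeta|\ge|1-t\max(\operatorname{Re}\zeta,0)|$. The minimum is therefore attained at a polynomial $\prod_i(1-t/\theta_i)$ with all $\theta_i>0$.

Linear interpolation in logarithmic coordinates gives a positive nondecreasing function $f$ on $(0,\infty)$ such that $f(\lambda_d)=\lambda'_d$ and $f(t)/t$ is nonincreasing. Then $|1-f(t)/f(\theta)|\le|1-t/\theta|$ for all $t,\theta>0$. Use the polynomial with zeros $f(\theta_i)$. ∎

The main result of this section controls the opposite direction.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $p>1$ and $0<\varepsilon\le1/2$. If $0<\lambda_1'\le\dots\le\lambda_D'$ satisfy $\lambda'_{d+1}/\lambda'_d\le(\lambda_{d+1}/\lambda_d)^p$ for all $d<D$, then*

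$$
L_\varepsilon(\Lambda')\le\frac p{p-1}\,\big(c_1L_\varepsilon(\Lambda)\big)^p .
$$

The proof uses logarithmic potential theory, for which we refer to Ransford (1995). By an *interval set* we mean a set

$$
E=\bigcup_{j=1}^J[a_j,b_j],\qquad 0<a_1<b_1<a_2<\dots<b_J .
$$

Its equilibrium measure $\mu_E$ is the unique probability measure on $E$ that maximizes $\iint\log|t-\theta|\,d\mu(t)\,d\mu(\theta)$. The maximum is $\log\operatorname{cap}E$. Put $F_E(y)=\mu_E([0,y])$.

Let $G_E(z,\zeta)$ be the Green function of the complement of $E$ in the Riemann sphere. Write $u_E=G_E(\cdot,\infty)$ and $g_E=u_E(0)$. The function $u_E$ is continuous on $\mathbb C$, vanishes on $E$, is positive elsewhere, and satisfies

$$
u_E(z)=\int\log|z-\theta|\,d\mu_E(\theta)-\log\operatorname{cap}E=g_E+\int\log|1-z/\theta|\,d\mu_E(\theta). \tag{5}
$$

We use two published facts.

**(F1)** Let $T$ be a real polynomial of degree $L$ with $T(0)>1$, whose complex preimage $E=T^{-1}([-1,1])$ lies in $(0,\infty)$. Then $E$ is an interval set, $T=\cos(\pi LF_E)$ on $E$, and $T=\cosh(Lu_E)$ on $(-\infty,a_1]$ (see Christiansen et al., 2017, Section 2).

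**(F2)** For an interval set $E$, put $P_E(\zeta)=\sum_{j<J}\max\{G_E(t,\zeta):b_j\le t\le a_{j+1}\}$. For every $n\ge1$ there is a monic polynomial $q_n$ of degree $n$ with

$$
\max_E|q_n|\le2e^{P_E(\infty)}(\operatorname{cap}E)^n,\qquad\text{and moreover}\qquad e_n(E)\le2e^{P_E(0)-ng_E}.
$$

These are the Totik–Widom bounds for Chebyshev and residual polynomials (Christiansen et al., 2017, 2023).

The new ingredient is the following inequality. It is proved in the Appendix, together with the two statements after it.

**Theorem 2.** *For every interval set $E$, every $p\ge1$ and every $y>0$,*

$$
F_{E^p}(y^p)\ge F_E(y)^p .
$$

**Lemma 1.** *For every interval set $E$ and every $x>a_1$, we have $G_E(x,0)\le2g_E/F_E(x)$.*

Applying Theorem 2 to the set on which the optimal polynomial is small gives the form needed below.

**Proposition 4.** *Let $0<\varepsilon\le1/2$, $p\ge1$, $L=L_\varepsilon(\Lambda)$ and $A=2e^6$. There is an interval set $E\supset\Lambda^p$ such that*

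1. *$F_E(b_j)\ge(j/L)^p$ for $j=1,\dots,J$;*
2. *$g_E\ge\log(1/\varepsilon)/(AL)^p$;*
3. *$F_E(e^{6p}a_1)\ge(2L)^{-p}$.*

*Proof of Theorem 1.* By Proposition 3 it suffices to treat $\Lambda'=\Lambda^p$. Let $L$ and $E$ be as in Proposition 4. By Lemma 1,

$$
\frac{P_E(0)}{g_E}\le\sum_{j<J}\frac2{F_E(b_j)}\le2L^p\sum_{j\ge1}j^{-p}\le\frac{2p}{p-1}L^p .
$$

Since $\log(2/\varepsilon)\le2\log(1/\varepsilon)$, we also have $\log(2/\varepsilon)/g_E\le2(AL)^p$. By (F2), $e_n(\Lambda^p)\le e_n(E)\le\varepsilon$ as soon as $n$ is at least the sum of these two bounds. The theorem follows with $c_1=5A$. ∎

Continuum power regression applies PLS after replacing $\boldsymbol\Sigma$ by $\boldsymbol\Sigma^\gamma$, keeping the singular vectors of $\mathbf X$ (de Jong et al., 2001). It moves from OLS towards principal component regression as $\gamma$ grows. Proposition 3 shows that its fit with $L$ components never improves along this path, which refines the comparison of de Jong (1993). Theorem 1 bounds the loss.

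**Corollary 1.** *If $0<\gamma<\gamma'$, $p=\gamma'/\gamma$ and $0<\varepsilon\le1/2$, then*

$$
L_\varepsilon(\Lambda^\gamma)\le L_\varepsilon(\Lambda^{\gamma'})\le\frac p{p-1}\big(c_1L_\varepsilon(\Lambda^\gamma)\big)^p .
$$

The case $p=2$ has a direct numerical meaning. Suppose that conjugate gradients reduces the energy norm of the error in a positive definite system by a factor $\varepsilon\le1/2$ in $L$ steps, for every right-hand side. Then conjugate gradients applied to its normal equations reduces the residual by that factor in at most $2c_1^2L^2$ steps, whatever the spectrum.

## 4 Relation between the number of components and the eigenvalue clusters

**Definition 2.** A partition of $\Lambda$ into consecutive groups is *$\varepsilon$-tight* if it satisfies (1). The *cluster number* $k_\varepsilon(\Lambda)$ is the least number of groups in such a partition.

The cluster number can be computed by a variant of the leader algorithm (Hartigan, 1975).

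> **Algorithm 1.** Set $m=1$ and $\ell_1=\lambda_1$. Visit the remaining elements $\lambda$ of $\Lambda$ in increasing order. If $\prod_{i\le m}(\lambda/\ell_i-1)\le\varepsilon$, add $\lambda$ to group $m$. Otherwise increase $m$ by one and start a new group at $\ell_m=\lambda$.

The output is $\varepsilon$-tight. Its leaders satisfy

$$
\prod_{i<j}\Big(\frac{\ell_j}{\ell_i}-1\Big)>\varepsilon\qquad\text{for each } j\ge2. \tag{6}
$$

It also has the fewest groups. Indeed, suppose that another $\varepsilon$-tight partition has $\ell_i'\le\ell_i$ for $i\le m$, and that $\ell_{m+1}$ exists. Then (1) and (6) force $r_m'<\ell_{m+1}$. So that partition has a group $m+1$, with $\ell'_{m+1}\le\ell_{m+1}$, and the claim follows by induction.

**Theorem 3.** *There is an absolute constant $c_2$ such that, for every finite set $\Lambda\subset(0,\infty)$ and every $0<\varepsilon\le1/2$,*

$$
L_\varepsilon(\Lambda)\le k_\varepsilon(\Lambda)\le c_2\,L_\varepsilon(\Lambda)^3 .
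$$

The idea is that (6) makes the Vandermonde determinant of the first leaders large, while a small $L_\varepsilon$ makes the capacity of a set containing them small. Comparing the two at every scale gives a differential inequality. The next lemma, proved in the Appendix, supplies its integrating factor.

**Lemma 2.** *Let $E$ be an interval set. For $y>a_1$, put $\Delta(y)=\log\big(y/\operatorname{cap}(E\cap[0,y])\big)$. There is an increasing $C^1$ function $\Phi$ on $(0,\infty)$ such that*

$$
y\Phi'(y)\le1,\qquad \Phi(y)\ge g_E+\int\log^+(y/\theta)\,d\mu_E(\theta),
$$

*and, for $y>a_1$,*

$$
\Delta(y)F_E(y)\le\Phi(y)\le\big(\Delta(y)+0.9\big)\,y\Phi'(y). \tag{7}
$$

*Proof of Theorem 3.* Write $L=L_\varepsilon(\Lambda)$ and $k=k_\varepsilon(\Lambda)$, and let $\ell_1,\dots,\ell_k$ be the leaders of Algorithm 1. Consider $\prod_{i\le k}(1-t/\ell_i)$ at a point of group $m$. The first $m$ factors have a product of modulus at most $\varepsilon$, and the others lie in $(0,1)$. Hence $L\le k$. For the converse we may assume $k\ge2$.

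*Step 1: choice of a power.* For $r>1$, let $\psi_p(r)=(r^{p/2}-r^{-p/2})/(r-1)$, and set $\psi_p(1)=p$. The function $\psi_3(r)=r^{1/2}+r^{-1/2}+r^{-3/2}$ has its minimum at $r=(1+\sqrt{13})/2$. The minimum is $2.4626\ldots$, which exceeds $e^{0.9}=2.4596\ldots$

The function $\psi_p(r)$ is jointly continuous, and it tends to infinity with $r$ uniformly for $p\ge5/2$. We can therefore fix an absolute constant $p\in(5/2,3)$ with $\psi_p\ge e^{0.9}$ on $[1,\infty)$.

Let $E\supset\Lambda^p$ be given by Proposition 4, and put $\tau_i=\ell_i^p$. For $i<j$, the choice of $p$ gives

$$
\frac{\tau_j-\tau_i}{\sqrt{\tau_i\tau_j}}\ge e^{0.9}\Big(\frac{\ell_j}{\ell_i}-1\Big).
$$

Together with (6), this shows that for $2\le m\le k$,

$$
V_m:=\prod_{i<j\le m}(\tau_j-\tau_i)\ge e^{0.9\,m(m-1)/2}\,\varepsilon^{m-1}\prod_{i\le m}\tau_i^{(m-1)/2}. \tag{8}
$$

*Step 2: an upper bound for $V_m$.* Let $y\ge\tau_2$ be different from all the $a_j$. Put $E_y=E\cap[0,y]$ and $m=m(y)=\#\{i:\tau_i\le y\}$. Take the monic polynomials $q_n$ of (F2) for $E_y$, with $q_0=1$. Then $V_m=|\det(q_{n}(\tau_i))|$, where $0\le n<m$ and $1\le i\le m$. Expanding the determinant and using $m!\le m^{m-1}$ gives

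$$
V_m\le\big(2m\,e^{P_{E_y}(\infty)}\big)^{m-1}(\operatorname{cap}E_y)^{m(m-1)/2}. \tag{9}
$$

Let $t$ lie in a gap $[b_j,a_{j+1}]$ with $a_{j+1}<y$. Monotonicity of the Green function and (5) give

$$
u_{E_y}(t)\le u_{E\cap[0,b_j]}(t)\le\log\frac{a_{j+1}}{\operatorname{cap}(E\cap[0,b_j])}=\Delta(a_{j+1}).
$$

Compare (8) and (9), take logarithms and divide by $(m-1)/2$. The result is

$$
m(y)\big(\Delta(y)+0.9\big)\le Z(y), \tag{10}
$$

where

$$
Z(y)=\sum_{i\le k}\log^+\frac y{\tau_i}+2\log\frac{2k}\varepsilon+2\sum_{j:\,a_{j+1}\le y}\Delta(a_{j+1}).
$$

*Step 3: integration.* Apart from its jumps at the points $a_{j+1}$, the function $Z$ is continuous and piecewise smooth, with $yZ'(y)=m(y)$. By (10) and (7), for all but finitely many $y\ge\tau_2$,

$$
m(y)\le\frac{Z(y)}{\Phi(y)}\,y\Phi'(y). \tag{11}
$$

Hence $Z/\Phi$ is nonincreasing between its jumps on $[\tau_2,\infty)$.

By (7) and Proposition 4(1), the jump at $a_{j+1}$ is

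$$
\frac{2\Delta(a_{j+1})}{\Phi(a_{j+1})}\le\frac2{F_E(b_j)}\le2(L/j)^p .
$$

Since $\Phi$ increases, the same bound covers the contribution to $Z(\tau_2)/\Phi(\tau_2)$ of each term with $a_{j+1}\le\tau_2$.

It remains to bound the first sum in $Z(\tau_2)$. Proposition 4(3) and Lemma 2 give

$$
\log\frac{\tau_2}{\tau_1}\le6p+\log^+\frac{\tau_2}{e^{6p}a_1}\le6p+(2L)^p\,\Phi(\tau_2).
$$

Now take $y$ large in (11), so that $m(y)=k$. Using $y\Phi'(y)\le1$ and $\Phi\ge g_E$, we obtain

$$
k\le\frac{6p+2\log(2k/\varepsilon)}{g_E}+(2L)^p+2L^p\sum_{j\ge1}j^{-p}.
$$

By Proposition 4(2) and $\varepsilon\le1/2$, the right side is at most an absolute constant times $L^p(1+\log k)$. Since $p<3$, the factor $1+\log k$ is at most an absolute constant times $k^{1-p/3}$. Therefore $k\le c_2L^3$. ∎

**Corollary 2.** *Let $0<\varepsilon\le1/2$.*

1. *Over any family of designs of full column rank, $L_\varepsilon$ is bounded if and only if $k_\varepsilon$ is bounded.*
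2. *If $C_L\le\varepsilon^2$, the eigenvalues have an $\varepsilon$-tight partition into at most $c_2L^3$ groups.*
3. *In the model of Proposition 2, with probability at least $1-\delta$, reaching $d_L/\sigma\le\delta\varepsilon$ takes at least $(k_\varepsilon/c_2)^{1/3}$ components.*

*Proof.* Combine Theorem 3 with $e_L(\Lambda)^2\le C_L$ and with Proposition 2. ∎

The second statement extends to every $L$ the link between small moment bounds and clusters that del Val et al. observed for $L=1$ and $L=2$.

For a bounded condition number, the two quantities agree up to a constant factor. The elementary proof is in the Appendix.

**Proposition 5.** *Let $0<\varepsilon\le1/2$ and $L=L_\varepsilon(\Lambda)$. Then $k_\varepsilon(\Lambda)\le12\kappa\log(e^2\kappa)\,L$. If $\varepsilon\le(e^2\kappa)^{-2L}$, then $k_\varepsilon(\Lambda)\le8L$.*

## 5 Examples

Fix $0<\varepsilon\le1/2$. The classical Chebyshev formula

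$$
e_n([1,\kappa])=1\Big/\cosh\Big(n\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)
$$

shows that $n(\kappa):=L_\varepsilon([1,\kappa])$ is asymptotic to $\frac12\operatorname{arccosh}(1/\varepsilon)\sqrt\kappa$ as $\kappa\to\infty$.

### 5.1 One eigenvalue near zero

Let $\Lambda_0\subset[1,1+\eta]$ have $M-1$ elements, and let $\Lambda=\{1\}\cup R\Lambda_0$. Apply (3) with $L=M-1$. As $R\to\infty$, we have $\alpha_0\to1$ and $\alpha_i\to0$ for $i\ge1$. Hence $L_\varepsilon=k_\varepsilon=M$ for large $R$, however small $\eta$ is.

The first inequality of Theorem 3 can thus be an equality. The example also shows that a definition of clusters based on relative widths alone would not work.

### 5.2 Equally spaced eigenvalues

Let $\Lambda=\{1,\dots,D\}$. Since $\prod_{i<j}(j/i-1)=1$, every eigenvalue is a leader and $k_\varepsilon=D$. On the other hand, $L_\varepsilon\le n(D)=O(\sqrt D)$. The exponent in Theorem 3 therefore cannot be smaller than 2.

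### 5.3 Chebyshev eigenvalues

For large $\kappa$, let $\Lambda'$ consist of the extremal points of the Chebyshev polynomial of degree $n(\kappa^p)-1$ on $[1,\kappa^p]$. By alternation, $L_\varepsilon(\Lambda')=n(\kappa^p)$. The set $\Lambda=(\Lambda')^{1/p}$ lies in $[1,\kappa]$, so $L_\varepsilon(\Lambda)\le n(\kappa)$.

As $\kappa\to\infty$, $L_\varepsilon(\Lambda')$ is at least a positive constant times $L_\varepsilon(\Lambda)^p$. The exponent in Theorem 1 is therefore optimal for every $p>1$.

## 6 Conclusions

For a scalar response and a design of full column rank, PLS is close to OLS with few components for every response exactly when the eigenvalues have an $\varepsilon$-tight partition into few groups. For $\varepsilon\le1/2$, the two counts are polynomially equivalent, uniformly in the dimension and the condition number. They are equivalent up to a constant factor when the condition number is bounded. The number of components is also monotone in the ratios of consecutive eigenvalues, and it obeys an optimal power law when those ratios are stretched.

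We have not determined the best exponent in Theorem 3, which lies between 2 and 3. The constants $c_1$ and $c_2$ are large and have not been optimized, although the computable guarantee $L_\varepsilon\le k_\varepsilon$ involves no constant. Finally, the results concern the distance to OLS in exact arithmetic. They do not address prediction risk or rounding errors.

## Appendix A Proofs

Both Lemma 1 and Theorem 2 use the following construction. Let $E$ be an interval set, and omit the subscript $E$. For $x>0$, define

$$
S(x)=\int\frac x{x+\theta}\,d\mu(\theta),\qquad d\pi_x(\theta)=\frac{x\,d\mu(\theta)}{S(x)(x+\theta)},
$$

$$
H_x(z)=\int\log|z-\theta|\,d\pi_x(\theta)-\log|z+x| .
$$

The function $S$ increases from 0 to 1, and $\pi_x$ is a probability measure with $\pi_x\le\mu/S(x)$.

Let $\mathcal U$ and $\mathcal H$ be analytic functions in the upper half-plane with real parts $u$ and $H_x$. They extend continuously to $[0,\infty)$, because the density of $\mu$ has only inverse square root singularities. The identity

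$$
\frac1{(z-\theta)(x+\theta)}=\frac1{z+x}\Big(\frac1{z-\theta}+\frac1{x+\theta}\Big)
$$

gives $\mathcal H'(z)=x\,\mathcal U'(z)/\big(S(x)(z+x)\big)$. Integrating by parts and taking real parts on the real axis, we obtain

$$
H_x(t)=\text{const}+\frac x{S(x)}\Big(\frac{u(t)}{t+x}+\int_0^t\frac{u(s)}{(s+x)^2}\,ds\Big),\qquad t\ge0. \tag{A1}
$$

Since $u\ge0$ and $u=0$ on $E$, **the restriction of $H_x$ to $E$ is nondecreasing.**

**Proof of Lemma 1.** The function $H_x(z)-H_x(a_1)-G(z,-x)$ is harmonic outside $E$, including at $-x$ and at infinity. It is nonnegative on $E$, and hence everywhere. Taking $z=0$ and using (A1),

$$
G(-x,0)=G(0,-x)\le H_x(0)-H_x(a_1)\le g/S(x).
$$

By inversion, $G(z,0)=u_{E^{-1}}(1/z)$. Formula (5) for $E^{-1}$ then shows that $G(x,0)\le G(-x,0)$. Finally, $S(x)\ge F(x)/2$. ∎

**Proof of Theorem 2.** The statement is trivial if $y\le a_1$ or $y\ge b_J$. Suppose first that $y$ lies in a gap $(b_j,a_{j+1})$, and write $F=F(y)\in(0,1)$.

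*Step 1: a bound on the negative axis.* Let $w$ be continuous on the sphere and harmonic outside $E$, with $w=1$ on $E_-=E\cap[0,y]$ and $w=0$ on $E_+=E\setminus E_-$. Then $0\le w\le1$. It follows that $w$ is superharmonic near $E_-$ and subharmonic near $E_+$. The Riesz decomposition gives

$$
w(z)=w(\infty)-\int\log|z-t|\,d\nu(t), \tag{A2}
$$

where $\nu\ge0$ on $E_-$, $\nu\le0$ on $E_+$, and $\nu(E)=0$. Integrating (A2) against $\mu$ shows that $w(\infty)=F$.

Integrating it against $\pi_x$ gives

$$
\pi_x(E_-)-w(-x)=-\int H_x\,d\nu\ge0 .
$$

The inequality holds because $H_x$ is nondecreasing on $E$, while $\nu$ has total mass zero and its positive part lies to the left of its negative part. Since $\pi_x\le\mu/S(x)$, we conclude that

$$
w(-x)\le\min\{1,\;F/S(x)\}. \tag{A3}
$$

*Step 2: the derivative at $p=1$.* For $p>0$, let $\mu_p$ be the image of $\mu_{E^p}$ under $t\mapsto t^{1/p}$. Put $f(p)=\mu_p(E_-)=F_{E^p}(y^p)$.

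The function $\int\log|t^p-\theta^p|\,d\mu_p(\theta)$ is constant for $t\in E$, so its integral against $\nu$ is zero. By (A2),

$$
f(p)-f(1)=\int(w-F)\,d\mu_p=\iint\log\frac{t^p-\theta^p}{t-\theta}\,d\nu(t)\,d\mu_p(\theta).
$$

The kernel is smooth in $(p,t,\theta)$ and vanishes at $p=1$. In particular, the energy maximized by $\mu_p$ differs from that maximized by $\mu$ by a quantity that tends uniformly to zero as $p\to1$. Upper semicontinuity of the energy and uniqueness of $\mu$ imply that $\mu_p\to\mu$ weakly.

The derivative of the kernel at $p=1$ is

$$
\frac{t\log t-\theta\log\theta}{t-\theta}=\log\theta+\int_0^\infty\frac{t\,dx}{(t+x)(\theta+x)} .
$$

The term $\log\theta$ integrates to zero against $\nu$. Put $W(x)=w(-x)$. From (A2) and $\nu(E)=0$, we have $xW'(x)=\int t/(t+x)\,d\nu(t)$. Thus $f$ is differentiable at 1, and

$$
f'(1)=\int_0^\infty W'(x)S(x)\,dx=F-\int_0^\infty W(x)\,dS(x).
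$$

By (A3),

$$
f'(1)\ge F-\int_0^1\min\{1,F/s\}\,ds=F\log F .
$$

*Step 3: conclusion.* Apply Step 2 to $E^p$ and $y^p$. It shows that $f$ is differentiable at every $p>0$, with $pf'(p)\ge f(p)\log f(p)$. This says that $p^{-1}\log f(p)$ is nondecreasing. Hence $f(p)\ge f(1)^p$ for $p\ge1$.

If $y$ is interior to $E$, apply the result to $E\setminus(y-\eta,y+\eta)$ and let $\eta\to0$. The capacities converge, so the equilibrium measures converge weakly, and their limits have no atoms. The remaining endpoints follow by continuity in $y$. ∎

**Proof of Proposition 4.** There is a polynomial $T$ of degree $L$ with $T(0)\ge1/\varepsilon$ such that $E_0=T^{-1}([-1,1])$ satisfies $\Lambda\subset E_0\subset(0,\infty)$.

- If $L<M$, divide the optimal polynomial by $e_L(\Lambda)$. By alternation it takes every value in $(-1,1)$ exactly $L$ times in $(t_0,t_L)$, so $E_0\subset[t_0,t_L]$.
- If $L=M$, take a sufficiently large multiple of $\prod_{\lambda\in\Lambda}(1-t/\lambda)$.

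We show that $E=E_0^p$ has the three properties. By (F1), each component of $E_0$ has equilibrium mass at least $1/L$. Property 1 follows from Theorem 2.

Let $a=\min E_0$, and let $\theta_1<\dots<\theta_L$ be the zeros of $T$. Put $n(s)=\#\{i:\theta_i\le ae^s\}$. By (F1), $F_{E_0}(\theta_i)=(i-\frac12)/L$, so $F_{E_0}(ae^s)\ge n(s)/(2L)$. Since $n(s)$ is an integer, Theorem 2 gives

$$
F_E(a^pe^{ps})\ge n(s)/(2L)^p . \tag{A4}
$$

Put $h=\log T(0)\ge\log(1/\varepsilon)\ge\log2$. Since $T(a)=1$,

$$
h=-\sum_i\log(1-a/\theta_i)=\int_0^\infty\frac{n(s)}{e^s-1}\,ds .
$$

We claim that at least half of this integral comes from $[0,6]$. The function $u_{E_0}$ is positive and harmonic on $\mathbb C\setminus[a,\infty)$, which $z\mapsto\sqrt{1-z/a}$ maps onto a half-plane. Harnack's inequality gives $u_{E_0}(-ae^s)\le g_{E_0}\sqrt{1+e^s}$. Also, $Lg_{E_0}=\operatorname{arccosh}T(0)\le h+\log2\le2h$. Therefore

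$$
n(s)\log2\le\log T(-ae^s)\le Lu_{E_0}(-ae^s)\le2h\sqrt{1+e^s}.
$$

The integral over $[6,\infty)$ is thus at most $3h\int_6^\infty\sqrt{1+e^s}\,(e^s-1)^{-1}ds<h/2$, which proves the claim. In particular $n(6)\ge1$, and (A4) gives property 3.

Finally, evaluating (5) at $z=a^p$ gives

$$
g_E=-\int\log(1-a^p/\theta)\,d\mu_E(\theta)=\int_0^\infty F_E(a^pe^{ps})\,\frac{p\,ds}{e^{ps}-1}.
$$

Use (A4) and the inequality $e^{ps}-1\le pe^{(p-1)s}(e^s-1)$ on $[0,6]$. We obtain

$$
g_E\ge\frac{e^{-6(p-1)}}{(2L)^p}\cdot\frac h2\ge\frac h{(AL)^p},
$$

which is property 2. ∎

**Proof of Lemma 2.** Define

$$
R(r)=\begin{cases}0.8r+0.1r^2,&0\le r\le1,\\[2pt]0.9+\log r,&r\ge1,\end{cases}\qquad \Phi(y)=g_E+\int R(y/\theta)\,d\mu_E(\theta).
$$

The function $\rho(r)=rR'(r)$ equals $0.8r+0.2r^2$ for $r\le1$, and 1 for $r\ge1$. Since $y\Phi'(y)=\int\rho(y/\theta)\,d\mu_E(\theta)$, all the assertions except (7) are immediate.

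Fix $y>a_1$, and write $\Delta=\Delta(y)$. Let $\mu_y$ be the equilibrium measure of $E\cap[0,y]$, ignoring a possible isolated point at $y$. Since $\operatorname{cap}[0,y]=y/4$, we have $\Delta\ge\log4>1.35$. For $0\le r\le1$, put

$$
\Psi(r)=-\int\log(1-rt/y)\,d\mu_y(t)=\sum_{n\ge1}\frac{r^n}n\int(t/y)^n\,d\mu_y(t).
$$

The coefficients of this series are nonnegative, and the first is at most 1. By (5) for $\mu_y$, we have $\Psi(1)\le\Delta$. Hence

$$
0\le\Psi(r)\le r+(\Delta-1)r^2 .
$$

The integral $\int\log|1-t/\theta|\,d\mu_y(t)$ equals $\log(y/\theta)-\Delta$ for $\mu_E$-almost every $\theta\le y$. It equals $-\Psi(y/\theta)$ for $\theta>y$. Integrate (5) against $\mu_y$, on whose support $u_E$ vanishes. This gives

$$
g_E+\int\log^+(y/\theta)\,d\mu_E(\theta)=\Delta F_E(y)+\int_{\theta>y}\Psi(y/\theta)\,d\mu_E(\theta).
$$

Consequently,

$$
\Phi(y)=(\Delta+0.9)F_E(y)+\int_{\theta>y}(\Psi+R)(y/\theta)\,d\mu_E(\theta).
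$$

The first inequality in (7) follows. The second follows because, for $r\le1$,

$$
(\Delta+0.9)\rho(r)-\Psi(r)-R(r)\ge(0.8\Delta-1.08)(r-r^2)\ge0 .\qquad ∎
$$

**Proof of Proposition 5.** Rescale so that $\lambda_1=1$. Write $k=k_\varepsilon(\Lambda)$ and $h=\log(1/\varepsilon)$.

Suppose first that $h\ge2L\log(e^2\kappa)$. The polynomial $T$ in the proof of Proposition 4 has its zeros in $[1,\kappa]$. Its monic multiple $q$ therefore satisfies $|q|\le\kappa^L\varepsilon$ on $\Lambda$. For each $n$, the monic polynomial $t^{\,n-L\lfloor n/L\rfloor}q(t)^{\lfloor n/L\rfloor}$ has degree $n$ and is bounded on $\Lambda$ by $\kappa^n\varepsilon^{\lfloor n/L\rfloor}$.

Express the Vandermonde determinant of the leaders in this basis. By (6), and since $\sum_{n<k}\lfloor n/L\rfloor\ge k^2/(2L)-k$,

$$
\varepsilon^{k}\le\prod_{i<j\le k}(\ell_j-\ell_i)\le k!\,\kappa^{k^2/2}\,\varepsilon^{k^2/(2L)-k}.
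$$

Using $\log k!\le k^2$, we obtain

$$
h\Big(\frac{k^2}{2L}-2k\Big)\le\frac{k^2}2\log(e^2\kappa)\le\frac{hk^2}{4L}.
$$

Hence $k\le8L$.

Suppose now that $h<2L\log(e^2\kappa)$. Let $r=\max_jj/\ell_j$, attained at the index $j$. If $j=1$, then $r=1\le6h$. Otherwise $r<j$, and $\ell_i\ge\max(1,i/r)$ for all $i$. Then (6) gives

$$
\varepsilon<\prod_{i<j}\frac{j-i}{\max(r,i)}=\prod_{i<r}\frac ir\le2^{-\lfloor r/2\rfloor},
$$

so again $r\le6h$. Therefore $k\le r\ell_k\le6\kappa h\le12\kappa\log(e^2\kappa)L$. ∎

## References

Amsel, N., et al. (2026). Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394.

Axelsson, O., & Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 499–523.

Beckermann, B., & Kuijlaars, A. B. J. (2001). Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis*, 39, 300–329.

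Blazère, M., Gamboa, F., & Loubes, J.-M. (2014). PLS: A new statistical insight through the prism of orthogonal polynomials. arXiv:1405.5900.

Carson, E., Liesen, J., & Strakoš, Z. (2024). Towards understanding CG and GMRES through examples. *Linear Algebra and its Applications*, 692, 241–291.

Christiansen, J. S., Simon, B., & Zinchenko, M. (2017). Asymptotics of Chebyshev polynomials, I: Subsets of ℝ. *Inventiones Mathematicae*, 208, 217–245.

Christiansen, J. S., Simon, B., & Zinchenko, M. (2023). Asymptotics of Chebyshev polynomials, V: Residual polynomials. *The Ramanujan Journal*, 61, 251–278.

de Jong, S. (1993). PLS fits closer than PCR. *Journal of Chemometrics*, 7, 551–557.

de Jong, S., Wise, B. M., & Ricker, N. L. (2001). Canonical partial least squares and continuum power regression. *Journal of Chemometrics*, 15, 85–100.

del Val, D., Berrendero, J. R., & Suárez, A. (2023). Relation between PLS and OLS regression in terms of the eigenvalue distribution of the regressor covariance matrix. arXiv:2312.01379.

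Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). The matrix-vector complexity of Ax = b. arXiv:2602.04842.

Diouane, Y., Gürol, S., Mouhtal, O., & Orban, D. (2024). An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems. Preprint.

Driscoll, T. A., Toh, K.-C., & Trefethen, L. N. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*, 40, 547–578.

Frank, I. E., & Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics*, 35, 109–135.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 181–193.

Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation*, 17, 581–607.

Hersch, J., & Pfluger, A. (1952). Généralisation du lemme de Schwarz et du principe de la mesure harmonique pour les fonctions pseudo-analytiques. *Comptes Rendus de l'Académie des Sciences*, 234, 43–45.

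Jennings, A. (1977). Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method. *Journal of the Institute of Mathematics and its Applications*, 20, 61–72.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Advances in Mathematics*, 3, 127–232.

Wold, S., Ruhe, A., Wold, H., & Dunn, W. J. (1984). The collinearity problem in linear regression: The partial least squares (PLS) approach to generalized inverses. *SIAM Journal on Scientific and Statistical Computing*, 5, 735–743.
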